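# The Longest Nash Dynamics in Perturbed Symmetric Hedonic Games with Constrained Coalition Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long $n$ agents can keep deviating in a symmetric additively separable hedonic game whose coalitions must have between $\lambda$ and $\mu$ members. We fix an arbitrary game with valuations in $[-1,1]$ and add independent uniform noise from $[-\sigma,\sigma]$, where $0<\sigma\le 1$, to the valuation of every pair. If $\lambda\le\mu-2$ and $C/\sigma^2\le\mu\le n^{1/50}$ for an absolute constant $C$, then with high probability the longest sequence of feasible Nash deviations has length $n^{\Theta(\mu)}$. This holds whichever game is perturbed, and in particular for games with i.i.d. uniform valuations. Noise therefore makes convergence polynomial for fixed $\mu$, but it also creates long sequences in games that had none. The same method shows that, on suitable graphs with i.i.d. uniform weights, the FLIP algorithm for Max-$k$-Cut has executions of length $n^{\Omega(k)}$ for all $k$ between a constant and $n^{1/50}$. In both lower bounds, the initial partition and the order of deviations are chosen after the noise is drawn.

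## 1 Introduction

Suppose that a lecturer has divided a class into project teams, each with a minimum and a maximum size. She lets a student change teams whenever the student prefers the new team and both teams keep a legal size. If any two students like each other equally, the requests must eventually stop. How many might she have to process before they do?

This is a question about symmetric additively separable hedonic games (Bogomolnaia and Jackson, 2002). Bullinger, Dunajski, Elkind, and Gilboa (2025) studied these games with a lower bound $\lambda$ and an upper bound $\mu$ on coalition sizes. They observed that every beneficial deviation that respects the bounds increases social welfare, so a stable partition exists whenever a feasible one does. This argument gives no useful bound on the number of deviations. Without size constraints, exponentially many can be needed (Gairing and Savani, 2019).

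The classic hard instances rely on carefully chosen numbers. One would expect slow convergence to disappear when the valuations are slightly perturbed, and certainly when they are entirely random. For two coalitions, this expectation is a theorem (Angel et al., 2017).

We show that, with many coalitions, the answer is governed by the upper size bound. Take any symmetric game with valuations in $[-1,1]$, and add independent uniform noise of magnitude $\sigma$ to all valuations. A standard argument bounds every sequence of feasible deviations by $n^{O(\mu)}/\sigma$ with high probability. Our main result is a matching lower bound. If $\lambda\le\mu-2$ and $C/\sigma^2\le\mu\le n^{1/50}$, then with high probability some sequence has length $n^{\Omega(\mu)}$. For a fixed noise level, this covers every sufficiently large constant $\mu$.

The lower bound holds for *every* game that we start from, so there is no hard instance to design. For example, a game with valuations in $\{-1,0,1\}$ admits at most $n\mu$ consecutive deviations, while its perturbation admits $n^{\Omega(\mu)}$. Starting from the zero game gives the same bound for i.i.d. uniform valuations.

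Our method also applies when the number of coalitions is fixed and their sizes are free. For every $k$ between a constant and $n^{1/50}$, we give a graph on which i.i.d. uniform edge valuations allow $n^{\Omega(k)}$ deviations among $k$ coalitions. Hence the exponent in any smoothed bound that covers all executions of FLIP for Max-$k$-Cut must grow at least linearly in $k$.

Our results concern the longest sequence of deviations, the quantity bounded in the usual smoothed analyses of local search. They do not show that a particular rule for selecting deviations is slow, or that stable partitions of perturbed games are hard to find. The case $\lambda=\mu-1$ of the lower bound remains open.

## 2 Related Work

Bullinger et al. (2025) introduced the notion of feasible deviation that we use, and studied the existence and computation of stable partitions. Without size bounds, finding a Nash-stable partition in a symmetric game is PLS-complete (Gairing and Savani, 2019). Worst-case deviation dynamics have been studied by Brandt et al. (2024) and Zech and Bullinger (2025). Bullinger and Kraiczy (2024) consider the existence of stable partitions in random games.

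We next discuss smoothed analysis (Spielman and Teng, 2004). Giannakopoulos et al. (2024) bound the expected length of the dynamics in perturbed symmetric hedonic games by $3^{\Delta}$ times a polynomial, where $\Delta$ is the maximum degree of the graph of nonzero valuations. With $k$ coalitions, the dynamics are the FLIP algorithm for Max-$k$-Cut. For $k=2$, its smoothed complexity is quasi-polynomial on all graphs (Etscheid and Röglin, 2017; Chen et al., 2020) and polynomial on complete graphs (Angel et al., 2017). Bibak et al. (2021) prove a polynomial bound for $k=3$ on complete graphs. For arbitrary graphs they obtain $\phi\, n^{O(k^2\log(kn))}$, where $\phi$ bounds the densities of the weights.

Closest to our lower bounds is the work of Michel and Scott (2024). They construct sparse graphs with random weights on which a local search that moves up to three vertices at once can take $2^{\Omega(\sqrt n)}$ steps. We borrow two ideas from them: tuning gains by random subset sums (Lueker, 1998), and running a binary counter on geometrically decreasing gains. In their counter, one vertex pays for the loss of others within a simultaneous move. A single-agent deviation cannot do this, because the mover must gain. Our main task is to carry out such a payment through many single deviations, each with a tiny positive gain.

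This leads to a random subset sum problem in high dimension. Second-moment and Fourier methods for such problems appear in Becchetti et al. (2022) and Borst et al. (2023). We prove the version that we need from scratch.

## 3 Preliminaries

In this section, we define the model and prove a basic probabilistic tool. We write $[i]=\{1,\dots,i\}$.

### 3.1 Hedonic Games and Deviations

A *symmetric additively separable hedonic game* (symmetric ASHG) consists of a set $N$ of $n$ agents and valuations $v(a,b)=v(b,a)\in\mathbb R$ for distinct agents $a,b$. The utility of $a$ in a coalition $S\ni a$ is $\sum_{b\in S\setminus\{a\}}v(a,b)$.

For positive integers $\lambda\le\mu$, a *$(\lambda,\mu)$-partition* is a partition of $N$ into coalitions of size between $\lambda$ and $\mu$. In a *move*, one agent leaves their coalition and joins another, possibly empty, coalition. The *gain* of the move is the change in that agent's utility. A move with positive gain is a *Nash deviation*. It is *$(\lambda,\mu)$-feasible* if it leads from one $(\lambda,\mu)$-partition to another. A Nash deviation is *individual* if it harms no member of the joined coalition, and *contractual* if it harms no member of the abandoned coalition.

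Let $\Phi$ be the sum of $v(a,b)$ over all unordered pairs that share a coalition. Every move changes $\Phi$ by exactly its gain, so sequences of Nash deviations are finite. We denote by $\ell(\lambda,\mu)$ the maximum length of a sequence of $(\lambda,\mu)$-feasible Nash deviations, over all initial partitions.

### 3.2 Perturbed Games

A *base game* is a symmetric ASHG with valuations $v^0(a,b)\in[-1,1]$. For $\sigma\in(0,1]$, its *$\sigma$-perturbation* has valuations
$$v(a,b)=v^0(a,b)+\sigma\,\xi(a,b),$$
where the variables $\xi(a,b)$, one for each unordered pair, are independent and uniform on $[-1,1]$.

### 3.3 Sums of Uniform Variables

Let $f_s$ be the density of a sum of $s$ independent variables that are uniform on $[-1,1]$. By the local limit theorem for densities (Feller, 1971, Section XV.5), $\sqrt s\,f_s(\sqrt s\,x)$ converges uniformly in $x$ to the centered normal density of variance $1/3$. Hence there are absolute constants $s_0\in\mathbb N$ and $c_0\in(0,1)$ such that
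$$f_s(t)\ge c_0/\sqrt s\qquad\text{whenever } s\ge s_0 \text{ and } |t|\le 2\sqrt s. \tag{1}$$
We also use the inequality $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb E[Z^2]$ for nonnegative random variables $Z$.

**Lemma 3.1.** *Let $D\in\{1,2\}$, let $s\ge s_0$ and $w\ge2$ be integers, and let $w^{-s/2}\le\varepsilon\le1$. Consider $s$ groups of $w$ random vectors in $\mathbb R^D$. Each vector is a fixed base vector plus independent uniform noise from $[-1,1]^D$. A selection consists of one vector from each group.*

*Let $t\in\mathbb R^D$, and suppose that the base vectors of every selection sum to within $\sqrt s$ of $t$ in each coordinate. Then, with probability at least $c_0^2/s$, some selection sums to within $\varepsilon$ of $t$ in each coordinate.*

*Proof.* Let $Z$ count the successful selections. By (1),
$$\mathbb EZ\ge w^s(2\varepsilon c_0/\sqrt s)^D.$$
Given that one selection succeeds, a different one succeeds with probability at most $\varepsilon^D$, since it contains a vector that is independent of all other vectors involved. As $w^s\varepsilon^D\ge1$, we obtain
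$$\mathbb E[Z^2]\le(1+w^s\varepsilon^D)\,\mathbb EZ\le2w^s\varepsilon^D\,\mathbb EZ.$$
Therefore $\Pr[Z>0]\ge(2c_0/\sqrt s)^D/2\ge c_0^2/s$. ∎

## 4 Length of Nash Dynamics

We start with the upper bound. Its proof is the standard union bound over possible gains, as used for graphs of small degree by Elsässer and Tscheuschner (2011) and Giannakopoulos et al. (2024).

**Proposition 4.1.** *In the $\sigma$-perturbation of any base game, for all $\lambda\le\mu$ and $t>0$,*
$$\Pr[\ell(\lambda,\mu)>t]\le\frac{\mu\, n^{2\mu}}{\sigma t}.$$

*Proof.* The gain of a feasible deviation is determined by the mover and by two disjoint sets of at most $\mu-1$ other agents, not both empty. There are at most $n^{2\mu-1}$ such choices. For each choice, the gain has density at most $1/(2\sigma)$.

Moreover, $|\Phi|\le n\mu$ for every $(\lambda,\mu)$-partition. A sequence of more than $t$ deviations therefore contains a gain in $(0,2n\mu/t]$. A union bound gives the claim. ∎

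Thus, for fixed $\mu$ and $\sigma$, every execution of the dynamics ends after polynomially many steps with high probability. Our main theorem shows that the exponent has the right order for every base game.

**Theorem 4.2.** *There are absolute constants $C$ and $n_0$ such that the following holds. Let $n\ge n_0$ and $\sigma\in(0,1]$, and let the size bounds satisfy*
$$\lambda\le\mu-2\qquad\text{and}\qquad C/\sigma^2\le\mu\le n^{1/50}.$$
*Then, in the $\sigma$-perturbation of any base game with $n$ agents, with probability at least $1-n^{-1/4}$,*
$$n^{\mu/1020}\le\ell(\lambda,\mu)\le n^{2\mu+1}.$$

We have not optimized the constants. The proof occupies Sections 5 and 6.1. We first record two consequences.

**Corollary 4.3.** *Assume the hypotheses of Theorem 4.2.*

1. *If all base valuations are at least $\sigma$, then the lower bound holds for individual deviations. If also $\lambda=1$, then the sequence can start from the singleton partition.*
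2. *If all base valuations are at most $-\sigma$, then the lower bound holds for contractual deviations.*

*Proof.* In the first case, all valuations are positive almost surely, so every Nash deviation is individual. Any $(1,\mu)$-partition can then be reached from the singleton partition by letting agents join their coalitions one at a time. In the second case, all valuations are negative almost surely, so every Nash deviation is contractual. ∎

**Corollary 4.4.** *Let $n$ be sufficiently large and $n^{-1/101}\le\sigma\le1$. Without size constraints, the $\sigma$-perturbation of any base game admits a sequence of at least $2^{n^{1/50}}$ Nash deviations with probability at least $1-n^{-1/4}$.*

*Proof.* Apply Theorem 4.2 with $\lambda=1$ and $\mu=\lfloor n^{1/50}\rfloor$. ∎

## 5 A Counter Made of Single Deviations

In this section, we develop the construction behind both of our lower bounds. Scaling all valuations does not affect the dynamics. We therefore assume that the perturbed valuations have the form $v=v^0+\xi$, where $\xi$ is uniform on $[-1,1]$ and $|v^0|\le R-1$. In particular, $|v|\le R$.

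Let $g$ and $J$ be integers with
$$\max\{s_0,16,R^2\}\le J\le g, \tag{2}$$
where $g$ exceeds a sufficiently large absolute constant. Set
$$\eta=\frac{c_0}{4\sqrt J},\qquad \gamma=\frac{\eta}{2g^J},\qquad m=g^7,\qquad M=2g^{15},\qquad \varepsilon=\frac{\gamma}{10m}.$$

### 5.1 Rooms and Handshakes

We think of coalitions as occupying *rooms*. A small set of *active* agents move between rooms. All other agents are *residents* of a room and never move.

The *bonus* $B(a,q)$ of an active agent $a$ in room $q$ is $a$'s total valuation for the residents of $q$, minus a constant $c_a$ that depends only on $a$. When $a$ moves from room $p$ to room $q$, the gain is
$$B(a,q)-B(a,p)+e. \tag{3}$$
Here the *encounter term* $e$ is $a$'s total valuation for the other active agents in $q$, minus that for the other active agents in $p$.

Lemma 3.1 will let us choose residents that give almost any bonuses we like. However, bonuses cancel when an agent returns to a room. An agent can therefore repeat a round trip only if its encounter terms have a positive sum. The next example shows how to produce such terms.

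**Example 5.1.** Let $a$ and $b$ be active agents. Consider four moves: $a$ enters a room $q$, then $b$ enters $q$, then $a$ leaves, and then $b$ leaves. Suppose that they meet no other active agents and meet each other only in $q$. The encounter terms are
$$0,\qquad v(a,b),\qquad -v(a,b),\qquad 0.$$
We call this a *handshake*. In effect, the agent who enters first pays $v(a,b)$ to the other.

### 5.2 Exchanging Small Amounts

A handshake transfers a random amount that is typically of constant order. Our counter needs to transfer tiny prescribed amounts, while leaving every intermediary with a tiny profit. The following lemma combines many handshakes to this effect.

**Lemma 5.2.** *Let $r$ be an agent, called the root. Let $H_1,\dots,H_J$ be disjoint sets of $g$ further agents each, called hubs, and let $H$ be their union. Consider $M$ further agents, called candidates. Suppose that the candidates' vectors of base valuations for $H\cup\{r\}$ are i.i.d. from an arbitrary distribution and are independent of the noise. Let $y\in\mathbb R^H$ satisfy $\|y\|_1\le1/10$.*

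*With probability at least $1-(5/6)^g$, there are a set $A$ of at most $2m$ candidates, called shuttles, and coefficients $X(a,h)\in\{-1,0,1\}$ for $a\in A$ and $h\in H\cup\{r\}$, such that the net incomes*
$$F(a)=\sum_{h\in H\cup\{r\}}X(a,h)\,v(a,h),\qquad F(h)=-\sum_{a\in A}X(a,h)\,v(a,h)$$
*and the coefficients have the following properties.*

1. *Each shuttle has a nonzero coefficient for $r$ and for exactly one hub in each $H_j$.*
2. *$F(a)\in[\gamma,2\gamma]$ for every shuttle $a$.*
3. *$|F(h)-y_h|<\gamma$ for every $h\in H$.*

*Proof idea.* A candidate has $g^J$ ways to select one hub from each group. With inverse-polynomial probability in $g$, one of them gives the candidate a net income in $[\gamma,2\gamma]$. The effect on the hubs is a random vector, which we arrange to be symmetrically distributed. A second-moment argument then finds candidates whose vectors sum to approximately $y$. The full proof is in Appendix A. ∎

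### 5.3 The Counter

Let $x_i=4^{-i-3}$, and let $L$ be the largest integer with $x_L\ge10m\gamma$. Since $\gamma\le g^{-J}$ and $J\ge16$, for large $g$ we have
$$2^L>\frac1{16\sqrt{10m\gamma}}\ge\frac{g^{(J-7)/2}}{51}\ge g^{J/4}. \tag{4}$$
Also, $L\le\log_4(1/\gamma)\le g^2$.

We use *counter agents* $z_0,\dots,z_L$. For each *level* $i\in[L]$, we apply Lemma 5.2 as follows.

- The root is $z_{i-1}$.
- The hubs are $z_i\in H_1$ and $gJ-1$ new agents, and there are $M$ new candidates.
- The targets are $y_{z_i}=3x_i$ and $y_h=2\gamma$ for all other hubs.

These targets satisfy $\|y\|_1\le3x_i+2m\gamma\le4x_i\le1/10$.

For the rest of this section, assume that all $L$ applications succeed. The root, hubs, and shuttles of level $i$ are its *participants*, and $F_i$ denotes their net incomes. The active agents are the participants of all levels.

The net incomes of a level sum to zero, and all but the root's are positive. Since $|H|\le m$, we obtain
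$$0<-F_i(z_{i-1})\le3x_i+3|H|\gamma+4m\gamma\le3x_i+7m\gamma. \tag{5}$$
In particular, $0<|F_i(a)|<1$ for every participant $a$.

Each counter agent has three *parking rooms*, numbered $0,1,2$. Every other active agent has one. A *schedule* specifies, for each $i\in[L]$ and $f\in\{1,2\}$, a sequence of moves $T(i,f)$ by the participants of level $i$, called a *transfer*. This transfer takes $z_{i-1}$ from parking room $f$ to $f-1$, takes $z_i$ from parking room $0$ to $2$, and returns all other participants to their parking rooms. We require the following.

- **(S1)** Each participant makes at least one and at most $4m$ moves in the transfer. The intermediate rooms on their route are distinct, are not among their parking rooms, and are not on their route in any other transfer.
- **(S2)** The encounter terms do not depend on which parking rooms the nonparticipants occupy. The encounter terms of a participant $a$ sum to $F_i(a)$.
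- **(S3)** When all active agents are parked, the *reset move* of $z_L$ from parking room $2$ to parking room $0$ has encounter term $0$.

Given a schedule, we define *ideal bonuses* $b(a,q)$. Agent $z_i$ has ideal bonus $-tx_i$ in parking room $t$. Every other active agent has ideal bonus $0$ in their parking room.

For the intermediate rooms, let a participant $a$ of $T(i,f)$ follow the route $q_0,\dots,q_u$ with encounter terms $e_1,\dots,e_u$. Define the *surplus*
$$G=b(a,q_u)-b(a,q_0)+F_i(a).$$
We have $\gamma\le G\le1$ in each of the three possible cases:

- For $a=z_{i-1}$, we have $G=4x_i+F_i(a)$, which lies in $[x_i-7m\gamma,\,4x_i]$ by (5).
- For $a=z_i$, we have $G=F_i(a)-2x_i$, which is within $\gamma$ of $x_i$.
- For all other participants, $G=F_i(a)\in[\gamma,3\gamma]$.

We spread the surplus evenly along the route by setting
$$b(a,q_t)=b(a,q_0)-(e_1+\dots+e_t)+tG/u. \tag{6}$$
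At $t=0$ and $t=u$, this agrees with the values for the parking rooms. By (S1), no other value is defined twice. If all partial sums $e_1+\dots+e_t$ have absolute value at most $\rho$, then all ideal bonuses have absolute value at most $\rho+2$.

**Lemma 5.3.** *Suppose that a schedule is given, and that $|B(a,q)-b(a,q)|\le\varepsilon$ for every active agent $a$ and every room $q$ that $a$ uses. Then there is a sequence of at least $g^{J/4}$ Nash deviations that consists of transfers and reset moves.*

*Proof.* By (3) and (6), every move in a transfer has gain at least
$$G/u-2\varepsilon\ge\frac{\gamma}{4m}-\frac{\gamma}{5m}>0.$$
The reset move has gain at least $2x_L-2\varepsilon>0$.

Let $\Pi_L$ consist of the reset move. For $i<L$, define the concatenation
$$\Pi_i=T(i+1,2),\ \Pi_{i+1},\ T(i+1,1),\ \Pi_{i+1}.$$
Suppose that all active agents are parked, with $z_i$ in room $2$ and $z_{i+1},\dots,z_L$ in room $0$. By downward induction on $i$, the sequence $\Pi_i$ can then be executed, and its net effect is to take $z_i$ to room $0$. The sequence $\Pi_0$ contains $2^L$ reset moves, so the claim follows from (4). ∎

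## 6 Long Sequences of Deviations

It remains to find a schedule and suitable residents. We do this first with many small rooms, and then with few large rooms.

### 6.1 Bounded Coalition Sizes

*Proof of Theorem 4.2.* We have $\mu/\sigma\le\mu^{3/2}\le n^{3/100}$. By Proposition 4.1, the upper bound therefore fails with probability at most $n^{-0.97}$.

For the lower bound, divide all valuations by $\sigma$ and set
$$R=1+1/\sigma,\qquad g=\lfloor n^{1/50}\rfloor,\qquad J=\lfloor\mu/4\rfloor,\qquad s=\mu-2.$$
Note that $\mu\le g$. If $C$ is large enough, then (2) holds, and
$$\sqrt s\ge4R+5,\qquad s/2\ge J+8,\qquad J\ge\mu/5. \tag{7}$$
For large $g$ we have $\varepsilon\ge g^{-J-8}$, and hence $\varepsilon\ge g^{-s/2}$. Split $N$ into three sets $N_0,N_1,N_2$, each of size at least $n/4$.

**Active agents.** Choose the counter agents and hubs arbitrarily from $N_0$. Draw the $LM\le2g^{17}$ candidates independently and uniformly from $N_1$, and give each draw fresh noise. Lemma 5.2 then applies to each level.

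The draws are distinct except with probability at most $(LM)^2/|N_1|\le16n^{-0.32}$. When they are distinct, we can identify the fresh noise with the noise of the game. Hence all levels succeed except with probability at most $16n^{-0.32}+g^2(5/6)^g$.

**The schedule.** Give every active agent private parking rooms. The transfer $T(i,f)$ consists of one handshake for each pair $(a,h)$ of level $i$ with $X(a,h)\ne0$. The shuttle $a$ enters second if $X(a,h)=1$, and first otherwise. Every participant takes part in some handshake, because their net income is nonzero.

Each handshake of each transfer has its own room. After a handshake, each of its two agents moves to a new private waiting room. After their last handshake, they move to their target parking room.

An agent takes part in at most $2m$ handshakes of a transfer, so (S1) holds. Example 5.1 gives (S2), and (S3) holds because parking rooms are private. This is true for every order of the handshakes. We choose an order that keeps the ideal bonuses small.

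**Claim 6.1.** *The handshakes of a transfer can be ordered so that every partial sum of every agent's encounter terms has absolute value at most $R+1$.*

*Proof of the claim.* Call the sum of an agent's encounter terms so far their *balance*. A handshake changes two balances by opposite amounts of absolute value at most $R$, each in a single move. All final balances lie in $(-1,1)$.

Suppose that the set $U$ of agents with balance at least $1$ is nonempty. The remaining handshakes must decrease the total balance of $U$. One of them therefore lowers a balance in $U$ and raises a balance outside $U$, and we perform it next. If $U$ is empty but some balance is at most $-1$, we proceed symmetrically. Otherwise, we perform any remaining handshake. In each case, all balances stay in $[-R-1,R+1]$. ∎

Thus all ideal bonuses have absolute value at most $R+3$. There are $O(LmJ)$ rooms, which is at most $g^{11}$ for large $g$. Each room is used by at most two active agents.

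**The residents.** We give each room exactly $s$ residents from $N_2$. For an active agent $a$, let $c_a$ be $s$ times the average of $v^0(a,x)$ over $x\in N_2$.

Fix a room $q$ that is used by $D\in\{1,2\}$ active agents. Let $c\in\mathbb R^D$ list their constants $c_a$, and let $b\in\mathbb R^D$ list their ideal bonuses in $q$. Associate with each $x\in N_2$ the vector of their base valuations for $x$. The average of these vectors is $c/s$.

Cover $[-R,R]^D$ by at most $(2Rs+1)^2\le g^4$ disjoint cells of side $1/s$. Call a cell *popular* if it contains the vectors of at least $g^{16}$ agents. At most $g^{20}$ agents lie in other cells. The average vector of the agents in popular cells therefore differs from $c/s$ by at most $2Rg^{20}/|N_2|\le1/s$ in each coordinate.

By Carathéodory's theorem, this average is a convex combination of three vectors from popular cells, say with weights $\omega_1,\omega_2,\omega_3$. Choose nonnegative integers $s_1,s_2,s_3$ that sum to $s$ and satisfy $|s_j-s\omega_j|\le1$.

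Consider any $s$ agents, of whom $s_j$ come from the $j$th cell. Their base vectors sum to within $3R+2$ of $c$ in each coordinate. Indeed, rounding the weights contributes at most $3R$, the width of the cells at most $1$, and the error in the average at most $1$. By (7), the sum is within $4R+5\le\sqrt s$ of the target $c+b$.

A *trial* takes $s$ groups of $g$ previously unused agents, with $s_j$ of the groups coming from the $j$th cell. By Lemma 3.1, with probability at least $c_0^2/g$ it yields $s$ residents such that $|B(a,q)-b(a,q)|\le\varepsilon$ for each agent $a$ who uses $q$. We run $g^2$ trials for each room. All trials together use at most $g^{11}\cdot g^2\cdot sg\le g^{15}$ agents, so no popular cell is exhausted.

The schedule, the targets, and the groups were chosen without looking at any noise that involves $N_2$. Conditioned on these choices, the trials are independent. Hence all rooms obtain suitable residents except with probability at most $g^{11}e^{-c_0^2g}$.

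**The remaining agents.** At least $n-g^{16}\ge\mu^2$ agents are neither active nor residents of these rooms. For $\lambda<\mu$, any set of at least $(\lambda-1)\mu/(\mu-\lambda)$ agents has a $(\lambda,\mu)$-partition (Bullinger et al., 2025, Proposition 4.3). We partition the remaining agents in this way and never move them.

Every room of the schedule always contains between $\mu-2$ and $\mu$ agents, so all moves are $(\lambda,\mu)$-feasible. For large $n$ we have $g\ge n^{1/51}$, and Lemma 5.3 gives
$$\ell(\lambda,\mu)\ge g^{J/4}\ge n^{\mu/1020}.$$
The failure probabilities sum to less than $n^{-1/4}$ for large $n$. ∎

### 6.2 Bounded Number of Coalitions

We now fix the number of coalitions. As is usual for Max-$k$-Cut on arbitrary graphs, only the edges of a given graph have random valuations, and all other valuations are zero. This allows many agents to share a room without affecting each other.

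**Theorem 6.2.** *For every bounded interval $I$ of positive length, there are $k_0$ and $n_0$ such that the following holds. For all $n\ge n_0$ and $k_0\le k\le n^{1/50}$, there is a graph on $n$ agents with the following property. If the valuations on its edges are independent and uniform on $I$, and all other valuations are zero, then with probability at least $1-n^{-1/4}$ there is a sequence of at least $n^{k/1020}$ Nash deviations in which every partition has exactly $k$ coalitions.*

With edge weights $-v$, the value of a $k$-cut equals $\Phi$ plus a constant. The theorem therefore gives executions of FLIP for Max-$k$-Cut of the same length, for weights that are uniform on any fixed interval.

*Proof.* After scaling, $I=[\alpha-1,\alpha+1]$ for some $\alpha\in\mathbb R$. Set
$$R=|\alpha|+1,\qquad g=\lfloor n^{1/50}\rfloor,\qquad J=\lfloor(k-7)/4\rfloor,\qquad s=g^{15}.$$
For large $k_0$, condition (2) holds and $J\ge k/5$.

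**The graph.** Take the counter agents, hubs, and candidates of Section 5.3. Join each candidate to the root and all hubs of its level. This uses at most $3g^{17}$ agents.

For each such agent $a$ and each of the $k$ rooms $q$, add a *pool* of $2sg^{16}$ new agents that are adjacent only to $a$. The total is now at most $7g^{49}\le n-k$. Add isolated agents to reach $n$, and put at least one of them in each room, so that no room is ever empty.

All edges have base valuation $\alpha$, so Lemma 5.2 applies directly. All levels succeed except with probability at most $g^2(5/6)^g$.

**The schedule.** We use the following $4J+7\le k$ rooms:

- three parking rooms shared by all counter agents, the first of which also serves all other hubs;
- one parking room shared by all shuttles;
- meeting rooms $Q_j^f$ for $0\le j\le J$ and $f\in\{1,2\}$;
- waiting rooms $W_j^f$ for $0\le j<J$ and $f\in\{1,2\}$;
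- one room for unused candidates and unused pool agents, which no active agent visits.

Write $H_0=\{z_{i-1}\}$. The transfer $T(i,f)$ treats $j=0,\dots,J$ in order. For each $h\in H_j$ in turn, it performs these steps:

1. The shuttles with $X(a,h)=-1$ enter $Q_j^f$.
2. Agent $h$ enters $Q_j^f$.
3. The shuttles with $X(a,h)=1$ enter $Q_j^f$.
4. The shuttles with $X(a,h)=-1$ leave.
5. Agent $h$ leaves for their target parking room.
6. The shuttles with $X(a,h)=1$ leave.

Shuttles move one at a time. They leave for $W_j^f$ if $j<J$, and for their parking room if $j=J$.

Every edge between active agents joins a shuttle to a root or hub, and such agents share a room only during the steps above. In these steps, the encounter terms of a shuttle $a$ sum to $X(a,h)v(a,h)$, and those of $h$ sum to $F_i(h)$. This proves (S2) and (S3).

A shuttle makes $2J+2$ moves in a transfer, and every other participant makes two. Transfers with different values of $f$ use different intermediate rooms. Only counter agents belong to two levels, and they use $Q_1^f$ as a hub and $Q_0^f$ as a root. This proves (S1).

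**The residents.** Partial sums of encounter terms have absolute value at most $2mR$. For large $g$, the ideal bonuses therefore have absolute value at most $2mR+2\le\sqrt s$, and we have $\varepsilon\ge2^{-s/2}$.

Let $c_a=s\alpha$. For an active agent $a$ and a room $q$ that $a$ uses, divide the corresponding pool into $g^{16}$ trials, each with $s$ groups of two agents. Apply Lemma 3.1 to each trial, with $D=1$ and target $c_a+b(a,q)$. The noise on the pool edges is independent of the schedule, so some trial succeeds except with probability at most $e^{-c_0^2g}$.

Place the $s$ selected agents in $q$. They are the only residents of $q$ adjacent to $a$, so $|B(a,q)-b(a,q)|\le\varepsilon$. A union bound over the at most $3g^{18}$ pools and Lemma 5.3 give a sequence of length at least $g^{J/4}\ge n^{k/1020}$, with the stated probability. ∎

## 7 Conclusion

We have determined, up to a constant factor in the exponent, the longest Nash dynamics in uniformly perturbed symmetric ASHGs for $\lambda\le\mu-2$ and $C/\sigma^2\le\mu\le n^{1/50}$. The answer is $n^{\Theta(\mu)}$, whatever the preferences were before the perturbation. Noise makes it unlikely that any given deviation has a tiny gain. However, the many possible coalitions still supply enough tiny gains to run a counter. In this range, a convergence guarantee with exponent $o(\mu)$ must therefore restrict the initial partition or the order of deviations.

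Several questions remain. A handshake needs two free seats, so our construction does not cover $\lambda=\mu-1$, and we do not know whether the exponent is linear in $\mu$ there. It is also open whether Theorem 6.2 holds on complete graphs for constant $k$. Finally, it would be interesting to know whether natural rules, such as selecting a random improving deviation, converge in i.i.d. games in polynomial time with an exponent independent of $\mu$.

## Appendix A. Proof of Lemma 5.2

We first balance a single candidate, and then combine candidates to balance the hubs. Let $d=|H|=gJ\le g^2$.

**A single candidate.** Fix a candidate $a$ and condition on their base valuations. A *transversal* is a tuple $\tau=(h_1,\dots,h_J)\in H_1\times\dots\times H_J$. For each transversal, choose signs $\delta_1,\dots,\delta_J\in\{-1,1\}$, depending only on $\tau$ and the base valuations, such that
$$\Big|v^0(a,r)+\sum_{j=1}^J\delta_j\,v^0(a,h_j)\Big|\le R.$$
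This is possible by making each new term oppose the current partial sum. Define
$$S_\tau=v^0(a,r)+\sum_{j=1}^J\delta_j\,v(a,h_j).$$
Note that $S_\tau$ does not depend on $\xi(a,r)$. Call $\tau$ *isolated* if $|S_\tau|\le1/2$ and $|S_\tau-S_{\tau'}|>4\gamma$ for all $\tau'\ne\tau$.

Since $R+1/2\le2\sqrt J$, inequality (1) gives $\Pr[|S_\tau|\le1/2]\ge c_0/\sqrt J=4\eta$. For $\tau'\ne\tau$, the sum $S_{\tau'}$ contains a noise variable that is absent from $S_\tau$. Hence $\Pr[|S_\tau-S_{\tau'}|\le4\gamma]\le4\gamma$, and
$$\Pr[\tau\text{ is isolated}]\ge4\eta-4\gamma g^J=2\eta. \tag{8}$$

For $\theta\in\{-1,1\}$, call $(\tau,\theta)$ a *fit* if $\tau$ is isolated and
$$\theta\,\big(S_\tau+\xi(a,r)\big)\in[\gamma,2\gamma].$$
There is at most one fit. Indeed, two fits would satisfy $|S_\tau-S_{\tau'}|\le4\gamma$, so they would have the same transversal and then the same sign.

If there is a fit, set $X(a,r)=\theta$ and $X(a,h_j)=\theta\delta_j$, and set all other coefficients of $a$ to zero. Then $a$ satisfies properties 1 and 2. If there is no fit, set all coefficients of $a$ to zero. In both cases, define $V\in[-R,R]^H$ by
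$$V_h=-X(a,h)\,v(a,h).$$

Condition on everything except $\xi(a,r)$. For each isolated $\tau$, each of $(\tau,1)$ and $(\tau,-1)$ is a fit with probability exactly $\gamma/2$, because $1/2+2\gamma\le1$. These two fits yield opposite vectors $V$. Therefore $V$ and $-V$ have the same distribution.

After we remove the conditioning on the base valuations, the vectors of different candidates are i.i.d. and symmetric. Their characteristic function is $\chi(p)=\mathbb E\cos\langle p,V\rangle$.

**Claim A.1.** *There is an absolute constant $c_1>0$ such that $|\chi(p)|\le1-c_1/g^3$ whenever $\|p\|_\infty\ge\pi$.*

*Proof.* Choose $h$ with $|p_h|\ge\pi$, and condition on the base valuations. For a transversal $\tau$ that contains $h$, let
$$Y_\tau=\sum_{j=1}^J\delta_j\,p_{h_j}\,v(a,h_j).$$
Given all noise except $\xi(a,h)$, this variable is uniform on an interval of length at least $2\pi$. It lies within $\eta$ of a multiple of $\pi$ with probability at most $2\eta\big(\frac1\pi+\frac1{2\pi}\big)\le\eta$.

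By (8), with probability at least $\eta$ the transversal $\tau$ is isolated and
$$1-|\cos Y_\tau|\ge1-\cos\eta\ge\eta^2/4.$$
Given this event, $\tau$ belongs to a fit with probability $\gamma$, and then $\langle p,V\rangle=\pm Y_\tau$. There are $g^{J-1}$ transversals that contain $h$, and different fits exclude each other. Thus
$$1-|\chi(p)|\ge\mathbb E\big[1-|\cos\langle p,V\rangle|\big]\ge\frac{g^{J-1}\gamma\eta^3}{4}=\frac{\eta^4}{8g}.$$
The claim follows from $\eta^4=c_0^4/(256J^2)$ and $J\le g$. ∎

**Sums of candidates.** A *block* is the sum of the vectors of two candidates. Its characteristic function is $\chi^2$, which is nonnegative. Define the kernel
$$K(z)=\prod_{h\in H}\max\{0,\,1-|z_h|/\gamma\}.$$
It is positive exactly when $\|z\|_\infty<\gamma$. Each factor is the characteristic function of a Fejér density. Hence there is a random vector $p\in\mathbb R^H$ with $K(z)=\mathbb E_p\cos\langle p,z\rangle$.

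Let $\Sigma_j$ be a sum of $j$ independent blocks, and define
$$k_j(z)=\mathbb E\,K(\Sigma_j-z)=\mathbb E_p\big[\chi(p)^{2j}\cos\langle p,z\rangle\big],\qquad \kappa_j=k_j(0).$$
Then $k_j(z)\le\kappa_j$ for all $z$.

**Claim A.2.** *For large $g$, we have $k_m(y)\ge\kappa_m/2>0$, and $\kappa_{m-j}\le2^j\kappa_m$ for $0\le j\le m$.*

*Proof.* By symmetry, $\Sigma_m$ is distributed as $U-U'$, where $U$ and $U'$ are independent sums of $m$ copies of $V$. Partition $[-mR,mR]^d$ into at most $(5mR/\gamma)^d$ cubes of side at most $\gamma/2$. By the Cauchy–Schwarz inequality, $U$ and $U'$ lie in the same cube with probability at least $(\gamma/(5mR))^d$. In that case $K(U-U')\ge2^{-d}$. Therefore
$$\kappa_m\ge\Big(\frac{\gamma}{10mR}\Big)^d\ge\exp\big(-O(g^3\log g)\big). \tag{9}$$

If $\|p\|_\infty<\pi$, then $|\langle p,y\rangle|\le\pi/10$, and so $1-\cos\langle p,y\rangle\le1/4$. Otherwise, Claim A.1 gives $\chi(p)^{2m}\le e^{-2c_1g^4}$. Together with (9), for large $g$ this yields
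$$\kappa_m-k_m(y)\le\kappa_m/4+2e^{-2c_1g^4}\le\kappa_m/2.$$

Finally, (9) implies $\kappa_m^{-1/m}\le2$ for large $g$. By Jensen's inequality,
$$\kappa_{m-j}=\mathbb E_p\big[(\chi(p)^{2m})^{1-j/m}\big]\le\kappa_m^{1-j/m}\le2^j\kappa_m. \qquad ∎$$

**Selecting the shuttles.** Arrange $2m^2$ candidates into $m$ groups of $m$ blocks. For $x\in[m]^m$, let $\Sigma(x)$ be the sum that takes block $x_j$ from group $j$. Define
$$Z=m^{-m}\sum_{x\in[m]^m}K(\Sigma(x)-y).$$
Then $\mathbb EZ=k_m(y)$.

Suppose that $x$ and $x'$ agree in exactly $j$ positions. Given the blocks selected by $x$, the other $m-j$ blocks selected by $x'$ are independent and retain their distribution. Hence
$$\mathbb E\big[K(\Sigma(x)-y)\,K(\Sigma(x')-y)\big]\le k_m(y)\,\kappa_{m-j}\le2^j\,k_m(y)\,\kappa_m.$$
The average of $2^j$ over all pairs $(x,x')$ is $(1+1/m)^m<3$. By Claim A.2,
$$\mathbb E[Z^2]\le3\,k_m(y)\,\kappa_m\le6\,(\mathbb EZ)^2.$$
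Thus $Z>0$ with probability at least $1/6$.

If $Z>0$, then $\|\Sigma(x)-y\|_\infty<\gamma$ for some $x$. Let $A$ consist of the candidates in the selected blocks that have a fit. The other candidates in these blocks contribute the zero vector, so $A$ satisfies property 3. It has at most $2m$ members, each of whom satisfies properties 1 and 2.

The $M=2m^2g$ candidates allow $g$ independent repetitions of this experiment. They all fail with probability at most $(5/6)^g$. ∎
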